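# Multilevel Neural Operators: Solving Nonconvex Variational Problems From Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph and multipole neural operators are evaluated on a few randomly sampled nodes of a fine grid. We ask when such subsampling can be accurate for every input. We consider functionals $\int W(x,\nabla u)\,dx$ on a cube, with vector-valued $u$ and zero boundary values. The integrand has standard $p$-growth and local Lipschitz bounds, $1<p<\infty$, and is constant in $x$ on each cell of an $N^d$ grid. We assume no convexity, periodicity, statistical homogeneity or separation of scales.

For each tolerance $\epsilon$ we construct a multilevel neural operator on a random mesh that approximates the global infimum within $\epsilon$, with probability at least $9/10$ for each input. Its depth, width and local maps do not depend on $N$. Nested Nyström sampling then computes the infimum from $C(\log N)^K$ point values of the input, where $C$ and $K$ depend only on $\epsilon$ and the structural constants. For $p=2$ it also gives pointwise access to an $\epsilon$-minimizer.

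Our exponent $K$ is very large, and some growth is unavoidable. For uniformly convex energies with Lipschitz gradient, with $d\ge2$ and a fixed, sufficiently large contrast, we prove that the optimal exponent is of order $\log(1/\epsilon)$.

## 1. Introduction

The response of a heterogeneous medium is a function of a function. The input specifies the material at each point, and the output is an equilibrium state or its energy. Neural operators (Kovachki et al., 2023) are designed to approximate such maps with one set of parameters at all resolutions. Their graph and multipole versions also evaluate the model on a small random subset of the grid. In the Darcy flow experiments of that paper, a few hundred sampled nodes give about the same error on grids from $85^2$ to $421^2$.

The theory in that paper does not explain this behavior. Its approximation theorems let the model depend on a compact set of inputs or on an input measure, and its discretization theorem does not bound the number of nodes. Both the model size and the number of nodes may therefore grow quickly as inputs acquire finer structure. We study the worst case, in which the input can have structure at every scale down to the grid. We do so for nonconvex problems, where even a solver that reads the whole input can be trapped in a local minimum.

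### 1.1 Our Approach

**Global minimization at fixed depth.** We introduce a variant of the multipole graph neural operator in which each layer acts on all levels of a random mesh hierarchy at once. For integrands with standard growth and local Lipschitz bounds, it approximates the global infimum of the energy to any fixed additive tolerance. The same layers serve every resolution and every microstructure (Theorem 4).

**Polylogarithmic sampling.** Since the depth is fixed, the model can be evaluated by nested sampling. The infimum is then obtained from $C(\log N)^K$ of the $N^d$ grid cells. Under quadratic growth, the same holds for the value of an approximate global minimizer at a point (Theorem 5). To our knowledge, this is the first sublinear bound for nonconvex vectorial problems with arbitrary microstructure.

**The cost of accuracy.** For uniformly convex energies with Lipschitz gradient, with $d\ge2$ and a fixed, sufficiently large contrast, the best exponent of $\log N$ is of order $\log(1/\epsilon)$ (Theorem 6). The lower bound uses three fixed materials and applies to all adaptive randomized algorithms. Thus no number of nodes independent of the resolution suffices. It also follows that the depth of a multilevel neural operator must diverge as $\epsilon\to0$, whatever its width (Corollary 7).

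These results concern expressivity and sampling, and we do not analyze training. The constants in Theorems 4 and 5 are far too large for practical use.

### 1.2 Background and Context

**Sampling a microstructure.** Volume fractions do not determine the response of a medium. Fine horizontal and vertical stripes have the same fractions and different energies. To see geometry, a sample must contain clusters of nearby points, and the relevant distances are not known in advance.

**Nonconvexity.** Quantitative constructions of neural operators usually unroll a convergent iteration. Finite elasticity and phase transformations offer no such iteration for the global minimum. Minimizers may fail to exist or to be unique, and a composite may buckle on scales much larger than its microstructure (Müller, 1987). We show that dynamic programming over length scales does find the infimum approximately. However, it nests order $\log N$ nonlinear steps, so sampling it directly costs a power of $N$. Our main task is to replace it by a bounded number of steps.

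## 2. Problem Formulation

Subsection 2.1 describes the variational problems, Subsection 2.2 the measure of cost, and Subsection 2.3 the meshes.

### 2.1 Generic Variational Problems

Let $D=(0,1)^d$. We identify gradients of maps $u:D\to\mathbb R^{d_u}$ with vectors in $\mathbb R^q$, where $q=d\,d_u$. Define
$$\mathcal E_W(u)=\int_D W(x,\nabla u)\,dx,\qquad \mathcal G^\dagger(W)=\inf_{u\in \mathrm W^{1,p}_0(D;\mathbb R^{d_u})}\mathcal E_W(u).$$

**Assumption 1.** For fixed $1<p<\infty$ and $\kappa\ge1$, and for all $x,\xi,\xi'$,
$$\kappa^{-1}|\xi|^p-\kappa\le W(x,\xi)\le\kappa(1+|\xi|^p),$$
$$|W(x,\xi)-W(x,\xi')|\le\kappa(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|.$$

For $N\ge2$, let $\mathcal W_N$ be the set of such integrands that are constant in $x$ on each of the $N^d$ grid cubes, which we call *pixels*. For $p=2$, let $\mathcal C_N\subset\mathcal W_N$ be the uniformly convex subclass defined by $\kappa^{-1}I\le\nabla_\xi^2W\le\kappa I$ in the sense of distributions.

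Affine boundary data $\xi_0x$ are included by passing to $W(x,\xi_0+\xi)$ and enlarging $\kappa$. Then $\mathcal G^\dagger$ is the effective energy of the specimen at strain $\xi_0$. Examples are the Darcy energy $\frac12a(x)|\xi|^2$ and the multiwell energy $\min_i\operatorname{dist}^2(\xi,SO(d)U_i(x))$ of a polycrystal. Energies that blow up as $\det\xi\to0$ are not covered.

### 2.2 Problem Setting

A *query* at $x$ returns the material at $x$, that is, the function $W(x,\cdot)$.

**Definition 2.** For a class $\mathcal W$ of integrands, consider the randomized, possibly adaptive algorithms that return $\mathcal G^\dagger(W)$ within $\epsilon$ with probability at least $2/3$, for each $W\in\mathcal W$. We write $Q(\mathcal W,\epsilon)$ for the least worst-case number of queries of such an algorithm.

Randomness is necessary. Let $p=2$ and $\epsilon<1/4$. On the input $W=|\xi|^2$, a deterministic algorithm must read at least half of the pixels, because $1$ could be added to $W$ on all unread pixels.

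### 2.3 Discretization

Embed $D$ in the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$. Fix *mesh parameters* $j_0,\mu\in\mathbb N$ and $c_0>0$. Draw $j$ uniformly from $\{j_0,\dots,j_0+\mu-1\}$ and, independently, $z$ uniformly from $\mathbb T$.

For $t\ge1$, put $h_t=2^{-j-(t-1)\mu}$. The level-$t$ mesh is the Kuhn triangulation cut out by the hyperplanes $x_i\in h_t\mathbb Z$ and $x_i-x_k\in h_t\mathbb Z$, translated by $z$. These meshes are nested. Level $0$ is the single cell $\mathbb T$. We stop at the first level $n\ge1$ with $Nh_n\le c_0$, so that $n\le C\log N$.

The cells are the nodes of a tree. The children of a node have equal volume, and their number is at most a constant $B$ independent of $N$. A cell of positive level is *active* if the level-1 cell containing it lies in $\bar D$. The *type* of a node records whether it is the root, a leaf or active, its shape up to translation and scaling, and its position among its siblings.

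## 3. Multilevel Neural Operators

**Definition 3.** A *multilevel neural operator* of depth $T$ and width $d_v$ computes features $h(v)\in\mathbb R^{d_v}$ on the nodes in three stages.

1. **Lifting.** A leaf $v$ with barycenter $x_v$ receives a vector in $[0,1]^{d_v}$ determined by its type and, if $x_v\in D$, by $W(x_v,\cdot)$. All other nodes receive zero.

2. **Layers.** Each of the $T$ layers updates some channels in one of three ways and keeps the others.
   - *Local map:* apply a Lipschitz function, determined by the type of $v$, to the features of $v$, its parent and its children.
   - *Ancestor sum:* $h(v)\mapsto\sum_{v'\supseteq v}h(v')$.
   - *Pooling:* $h(v)\mapsto |v|^{-1}\int_v\min\{h(v'):x\in v'\subseteq v\}\,dx$, channel by channel.

3. **Projection.** Output an affine function of the features of the root.

The maps may depend on the draw $(j,z)$, provided their Lipschitz constants and values at zero are uniformly bounded. They do not depend on $N$.

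The multipole graph neural operator (Li et al., 2020) applies a nonlinearity at each successive level of a V-cycle. Here all levels are processed in parallel, and pooling takes a minimum before it averages. We allow general Lipschitz local maps in place of a fixed activation.

**Nyström approximation.** In the *sampled evaluation* of the model, each pooling integral is replaced by a mean over $M$ independent uniform points of the cell. The points for a given layer and node are drawn when first needed and then remembered. Features are computed recursively, only where they are needed.

## 4. Approximation Theory

The upper bound rests on three observations.

First, on the random mesh, a gradient field is with high probability close to a martingale whose increments are finite element gradients. The variational problem thus becomes a stochastic control problem in which time is the length scale (Appendix A).

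Second, optimal stopping problems can be solved with a number of layers that does not depend on the horizon (Appendix B). We can therefore optimize over controls that switch a bounded number of times within a finite dictionary of martingales.

Third, a dictionary of bounded size suffices (Appendix C). On stretches where the optimal control and an approximate value function both move little, the problem is nearly quadratic and nearly convex. There the control is essentially no better than a Newton step computed from that value function. We add such Newton steps to the dictionary and repeat. Orthogonality shows that, within a bounded number of rounds, two consecutive averages of the value functions give almost the same Newton steps.

### 4.1 Approximation Theorems

**Theorem 4.** *Fix $d,d_u,p,\kappa$ as in Assumption 1, and let $\epsilon>0$. There are mesh parameters and a multilevel neural operator $\mathcal G$, depending only on these numbers, such that for every $N\ge2$ and every $W\in\mathcal W_N$,*
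$$|\mathcal G(W)-\mathcal G^\dagger(W)|\le\epsilon$$
*with probability at least $9/10$ over the mesh.*

**Theorem 5.** *In the setting of Theorem 4, there are $C$ and $K$, depending only on $d,d_u,p,\kappa,\epsilon$, such that*
$$Q(\mathcal W_N,\epsilon)\le C(\log N)^K\qquad\text{for all }N\ge2.$$
*The queries are nonadaptive. The same bound holds for the number of evaluations of the lifting and local maps.*

*If $p=2$, the same random choices define a function $\hat u\in H^1_0(D;\mathbb R^{d_u})$ such that $\mathcal E_W(\hat u)\le\mathcal G^\dagger(W)+\epsilon$ with probability at least $2/3$. Its value and gradient at almost any given point can be computed from $C(\log N)^K$ queries.*

Both theorems are proved in Appendix D. The lifting that we use includes the relaxation of a single homogeneous material, which is a problem independent of $N$.

### 4.2 Lower Bounds

**Theorem 6.** *Let $d\ge2$, $p=2$ and $\kappa\ge16$. There are $c,C,\epsilon_0>0$, depending only on $d,d_u,\kappa$, such that for $0<\epsilon\le\epsilon_0$, as $N\to\infty$ through powers of two,*
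$$c\log\frac1\epsilon\le\liminf\frac{\log Q(\mathcal C_N,\epsilon)}{\log\log N}\le\limsup\frac{\log Q(\mathcal C_N,\epsilon)}{\log\log N}\le C\log\frac1\epsilon .$$

**Corollary 7.** *In the setting of Theorem 6, let $\epsilon\le\epsilon_0/2$. Suppose a multilevel neural operator, of any width, has error at most $\epsilon$ with probability at least $9/10$ on each input in each $\mathcal C_N$. Then its depth is at least $c'\sqrt{\log(1/\epsilon)}$, where $c'>0$ depends only on $d,d_u,\kappa$.*

The proofs are in Appendix E.

## 5. Literature Review

**Operator approximation.** Generic Lipschitz operators require exponentially large models in standard architectures (Lanthaler and Stuart, 2023), so quantitative results must use structure. Furuya et al. (2024) unroll the Picard iteration for parabolic equations. Bhattacharya et al. (2024) prove universal approximation for the linear cell problem with discontinuous coefficients. Nguyen and Schneider (2025) treat arbitrary linearly elastic microstructures by unrolling the iteration of Moulinec and Suquet (1998). These works concern well-posed equations. The upper bound in Theorem 6 is a sampled form of such an iteration, whereas Theorem 4 uses no contraction.

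**Numerical homogenization.** Methods that read only part of a coefficient typically assume separation of scales (E and Engquist, 2003) or statistical homogeneity (Mourrat, 2019). The methods of Målqvist and Peterseim (2014) and Owhadi et al. (2014) allow arbitrary linear coefficients but read them in full.

**Sublinear and quantum algorithms.** Andoni et al. (2019) solve well-conditioned, symmetric, diagonally dominant systems locally in polylogarithmic time. Liu et al. (2024) and Balazi et al. (2026) use quantum algorithms to reduce the dependence on resolution in linear homogenization. Theorem 5 gives a classical polylogarithmic query bound, at fixed accuracy, for nonconvex problems.

**Sources of the techniques.** Several ingredients come from elsewhere.

- Random hierarchies appear in approximation schemes (Arora, 1998) and in harmonic analysis (Nazarov et al., 2003). The link between gradients and martingales is familiar from laminates (Boros et al., 2013).
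- Direct nested sampling for control problems is exponential in the horizon (Kearns et al., 2002). Goldberg and Chen (2018) showed that optimal stopping needs only a nesting depth independent of the horizon. Lemma 10 is a version of their result, for a dual iteration in the style of Rogers (2002) and Chen and Glasserman (2007).
- Mollifying subsolutions of Bellman equations is a device of Krylov (2000).
- The lower bound combines lamination formulas (Milton, 2002) with a simulation argument of the kind used for composed query problems (Ben-David and Kothari, 2018).

The main new steps are Proposition 11 and the nonlinear construction in Appendix E.

## 6. Conclusions

Under standard growth and local Lipschitz conditions, the infimum of a nonconvex energy with arbitrary microstructure is approximated by a model whose size does not depend on the resolution. It can be computed from polylogarithmically many samples. The exponent must grow with the accuracy, even for convex problems.

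### 6.1 Future Directions

Our bounds leave a wide gap for the optimal exponent in the nonconvex case. We do not know whether it exceeds the order $\log(1/\epsilon)$. It is also open whether a practical model of this kind can be trained from data, and whether the result extends to energies with determinant constraints.

## Appendix A

This appendix shows that near-minimizers may be taken Lipschitz, and that their gradients are close to martingales on the mesh.

We use Lipschitz truncation in the following form (Acerbi and Fusco, 1988; Diening et al., 2013). For $u\in\mathrm W_0^{1,1}(D)$ and $\lambda>0$, there is $u_\lambda\in\mathrm W_0^{1,\infty}(D)$ with $|\nabla u_\lambda|\le C\lambda$ and with $u_\lambda=u$ almost everywhere outside $\{\mathsf M|\nabla u|>\lambda\}$. Here $\mathsf M$ is the maximal function of the extension by zero.

**Lemma 8.** *Let $1<p_1\le p_2$. Suppose $\Theta(1)=1$, $\Theta(t)/t^{p_1}$ is nondecreasing and $\Theta(t)/t^{p_2}$ is nonincreasing. Let $W$ be a Carathéodory integrand with*
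$$\kappa^{-1}\Theta(|\xi|)-\kappa\le W(x,\xi)\le\kappa(1+\Theta(|\xi|)).$$
*For $\eta\in(0,1)$ there are $R\ge1$ and $\rho>0$, depending only on $\eta,\kappa,p_1,p_2,d,d_u$, with the following property. Some $u$ with $|\nabla u|\le R$ vanishes within distance $\rho$ of $\partial D$ and satisfies $\mathcal E_W(u)\le\inf_{\mathrm W_0^{1,1}}\mathcal E_W+\eta$.*

*Proof.* Take $u$ with energy within $\eta/3$ of the infimum. Comparison with the zero function gives $\int\Theta(|\nabla u|)\le C$. The sets $\Omega_i=\{\mathsf M|\nabla u|>2^i\}$ satisfy the weak-type bound
$$|\Omega_i|\le C2^{-i}\int_{|\nabla u|>2^{i-1}}|\nabla u|.$$
Since $p_1>1$, summing a geometric series gives
$$\sum_{i\ge0}\Theta(2^i)|\Omega_i|\le C\int\Theta(|\nabla u|)\le C.$$
Truncation at $\lambda=2^i$ raises the energy by at most $C\Theta(2^i)|\Omega_i|$. This is at most $\eta/3$ for some $i\le C/\eta$.

The truncated function is Lipschitz and vanishes on $\partial D$. Multiply it by a cutoff that rises from $0$ to $1$ between distances $\rho$ and $2\rho$ from $\partial D$. The gradient then has a bound $R$ independent of $\rho$, and the energy changes by at most $C\Theta(R)\rho$. Choose $\rho$ to make this at most $\eta/3$. ∎

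For each node $v$ that is not a leaf, we define a linear space $\mathsf G_v$ of gradients of continuous $\mathbb R^{d_u}$-valued functions on $v$ that are affine on each child.

- At the root, the functions must vanish on the inactive children.
- At an active node, they must vanish on $\partial v$.
- At an inactive node, $\mathsf G_v=\{0\}$.

Each $g\in\mathsf G_v$ is a list $(g_c)$ of vectors in $\mathbb R^q$, indexed by the children of $v$, with mean $\operatorname{avg}_c g_c=0$.

The cells containing a uniform point of $\mathbb T$ generate a filtration. We write $\mathbb E_t$ for conditional expectation given the cell of level $t$. A martingale $X$ with $X_0=0$ is *admissible* if its increments at each node $v$ lie in $\mathsf G_v$. In that case $X_n=\nabla u_X$ for some $u_X\in H_0^1(D)$.

Let $\mathcal U\subset H^1_0(D)$ consist of all sums $u_X+\sum_v\varphi_v$, where $X$ is admissible, $v$ runs over the active leaves, and $\varphi_v\in H_0^1(v)$.

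**Lemma 9.** *For $\rho,\theta\in(0,1)$ there are $j_0,\mu$ with the following property, whatever the value of $n$. If $u\in H_0^1(D)$ vanishes within distance $\rho$ of $\partial D$, then with probability at least $9/10$ some $\tilde u\in\mathcal U$ satisfies*
$$\|\nabla\tilde u-\nabla u\|_2\le\theta\|\nabla u\|_2.$$

*Proof.* We first ignore the boundary of $D$ and continue the hierarchy indefinitely. Let $\mathcal V_0$ consist of the continuous functions on $\mathbb T$ that are affine on level-1 cells. For $t\ge1$, let $\mathcal V_t$ consist of the continuous functions that are affine on level-$(t+1)$ cells and vanish on the boundaries of level-$t$ cells. The spaces $\nabla\mathcal V_t$ are mutually orthogonal. Let $P$ be the orthogonal projection onto their closed sum.

Because $z$ is uniform, the quadratic form $u\mapsto\mathbb E_{j,z}\|(I-P)\nabla u\|_2^2$ is translation invariant. It is therefore diagonal in the Fourier basis, and it suffices to bound it on plane waves.

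Let $\varphi=e^{i\pi k\cdot x}$ with $k\in\mathbb Z^d\setminus\{0\}$. Put $\lambda=1/|k|$ and fix $L\ge2$. With probability at least $1-(2\log_2L+1)/\mu$, no $h_t$ lies in $(\lambda/L,L\lambda)$. On this event there are two cases.

- If $h_1\le\lambda/L$, the nodal interpolant of $\varphi$ in $\mathcal V_0$ has relative gradient error at most $C/L$.
- Otherwise $h_t\ge L\lambda$ and $h_{t+1}\le\lambda/L$ for some $t$. Let $\Sigma$ be the union of the boundaries of the level-$t$ cells, and interpolate $\min(1,\operatorname{dist}(\cdot,\Sigma)/\lambda)\,\varphi$ on level $t+1$. The result lies in $\mathcal V_t$ and has gradient at most $C|k|$. Outside a set of volume $C/L$, it equals the interpolant of $\varphi$. Its squared relative gradient error is thus at most $C/L$.

It follows that
$$\mathbb E_{j,z}\|(I-P)\nabla u\|_2^2\le\Big(\frac CL+\frac{2\log_2L+1}{\mu}\Big)\|\nabla u\|_2^2.\tag{1}$$

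We now restore the boundary condition. Choose $j_0$ so that level-1 cells have diameter at most $\rho/4$. Write $P\nabla u=\nabla(u_c+u_f)$, where $u_c\in\mathcal V_0$ and $u_f$ collects the components with $t\ge1$. Fix the constant in $u_c$ so that $u_c+u_f-u$ has mean zero. For $t\ge1$ the projection onto $\nabla\mathcal V_t$ acts cell by cell. Hence $u_f$ vanishes on the level-1 cells that miss the support of $u$.

Take a $C/\rho$-Lipschitz cutoff $\chi$ that equals $1$ on the level-1 cells meeting that support and $0$ on the inactive cells. Let $I_1$ denote level-1 interpolation, and put
$$\tilde u=I_1(\chi u_c)+u_f\in\mathcal U.$$
The difference $\tilde u-u_c-u_f=I_1((\chi-1)u_c)$ is supported on cells where $u_c=u_c+u_f-u$. On each such cell, the $L^2$ norm of its gradient is at most $C(\|\nabla u_c\|_2+\rho^{-1}\|u_c\|_2)$. The Poincaré inequality on $\mathbb T$ gives
$$\|\nabla\tilde u-\nabla u\|_2\le C\rho^{-1}\|(I-P)\nabla u\|_2.$$
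Choose $L$ and then $\mu$ large in (1), and apply Markov's inequality. ∎

## Appendix B

The following lemma solves an optimal stopping problem at all nodes at once, at a rate independent of $n$. We will also need the fact that its iterates are exact submartingales. All stopping times are at most $n$.

**Lemma 10.** *Let $O$ be an adapted process and $S^0$ a submartingale with $0\le O-S^0\le1$. Put $S^*_t=\min_{\tau\ge t}\mathbb E_tO_\tau$. Given $S^k$ with Doob decomposition $S^k=Z^k+A^k$, where $Z^k$ is the martingale part, define*
$$S^{k+1}_t=Z^k_t+\mathbb E_t\min_{t\le s\le n}(O_s-Z^k_s).$$
*Then each $S^k$ is a submartingale and $S^k\le S^{k+1}\le S^*$. For $k\ge1$, we have $S^*-S^k\le9/k$ at every node. Each iteration takes a bounded number of layers.*

*Proof.* The minimum over $s\ge t$ is nondecreasing in $t$, so $S^{k+1}$ is a submartingale. Taking $s=t$ gives $S^{k+1}\le O$, and optional stopping then gives $S^{k+1}\le S^*$. Moreover,
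$$\Delta:=S_t^{k+1}-S_t^k=\mathbb E_t\min_{s\ge t}\big[(O_s-S_s^k)+(A_s^k-A_t^k)\big]\ge0.$$

Fix $\theta>0$. Let $\tau$ be the first $s\ge t$ at which $O_s-S^k_s\le\theta$, or $s=n$, or $A^k_{s+1}-A^k_t>\theta$. This is a stopping time because $A^k$ is predictable, and it satisfies $A^k_\tau-A^k_t\le\theta$.

If $O_\tau-S^k_\tau>\theta$, then the minimum in the last display exceeds $\theta$. This event has conditional probability at most $\Delta/\theta$. Therefore
$$S_t^*\le\mathbb E_tO_\tau\le S^k_t+2\theta+\Delta/\theta .$$
Optimizing over $\theta$ shows that $e_k=S^*_t-S^k_t$ satisfies $e_k\le3\sqrt{e_k-e_{k+1}}$. Hence $e_{k+1}\le e_k-e_k^2/9$, which gives $e_k\le9/k$.

Finally, $A^k$ is obtained from local maps and one ancestor sum, and the expected minimum is one pooling layer. ∎

## Appendix C

This appendix contains the main step, which solves the control problem on the tree at bounded depth. Suppose each leaf carries a function $f:\mathbb R^q\to[0,1]$ that is $\ell$-Lipschitz and $\Lambda\mathbb Z^q$-periodic. The *cost* of an admissible $X$ is $\mathbb E[|X_n|^2+f(X_n)]$. Define the value function
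$$V_t(\xi)=\min_{X\text{ admissible}}\mathbb E_t\big[|X_n-X_t|^2+f(\xi+X_n-X_t)\big]\in[0,1].$$

**Proposition 11.** *For $\eta\in(0,1)$ there is a multilevel neural operator, with lifting given by the values of $f$ on a finite grid, whose output lies in $[V_0(0)-\eta,\,V_0(0)+9\eta]$. Its depth, width and Lipschitz constants are bounded in terms of $\eta,q,\ell,\Lambda,B$ only.*

*There is also $\theta>0$, depending on the same numbers, with the following property. Suppose the pooling layers are evaluated inexactly, but all features remain within $\theta$ of their exact values. Then the computed features determine an admissible $\hat X$ of cost at most $V_0(0)+C\eta$, with $C$ absolute. Along each path, $\hat X$ depends only on the features of the nodes of that path and their children.*

*Proof.* **Step 1: parameters.** Choose a product Fejér kernel $\mathsf F$ on $\mathbb R^q/\Lambda\mathbb Z^q$ such that convolution with $\mathsf F$ changes every $\ell$-Lipschitz function by at most $\eta$. Write $\|\cdot\|$ for the normalized $L^2$ norm on this torus.

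There is $C_1\ge1$ such that every trigonometric polynomial $\phi$ of degree at most that of $\mathsf F$ has its derivatives of orders $0$ to $3$ bounded everywhere by $C_1\|\phi\|$. Choose $r>0$ and $L\in\mathbb N$ with
$$r\le\frac{\eta^3}{48BC_1^2},\qquad 3C_1^2\Big(5r+\frac4L\Big)\le\eta^2.\tag{2}$$
Then set
$$\nu=1+\frac{3BC_1^2}{\eta^2r^2},\qquad\delta=\min\Big(r,\frac{\eta}{20\nu}\Big),\qquad J=\lceil1/\delta\rceil,\qquad\delta'=\delta/J.$$

Let $\mathsf Y$ be a uniform grid on the torus, with every point within distance $\varrho$ of $\mathsf Y$. We take it so fine that:

- $\varrho\le r$ and $\ell\varrho\le\delta'/8$;
- it integrates translates of $\mathsf F$ exactly;
- it integrates their products with $\ell$-Lipschitz $[0,1]$-valued functions within $\delta$.

**Step 2: a restricted Bellman operator.** A *dictionary* $\mathcal D$ is a finite set of admissible martingales containing $0$. Suppose $U$ assigns to each node a periodic $\ell$-Lipschitz function with values in $[0,1]$. At a node $v$ of level $t$, define $(\mathcal T_{\mathcal D}U)_t(\xi)$ as the smaller of
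$$\min_{g\in\mathsf G_v}\operatorname{avg}_c\big[|g_c|^2+U_c(\xi+g_c)\big]\tag{3}$$
and
$$\min_{Y\in\mathcal D}\ \min_{\tau\ge t}\ \mathbb E_t\big[|Y_\tau-Y_t|^2+U_\tau(\xi+Y_\tau-Y_t)\big].\tag{4}$$
At a leaf we omit (3), so $\mathcal T_{\mathcal D}U=U$ there.

The operator $\mathcal T=\mathcal T_{\mathcal D}$ preserves this class of $U$. It is monotone and concave. It commutes with adding constants and with translating $\xi$, and it decreases as $\mathcal D$ grows. Concatenating controls shows that $\mathcal TV\ge V$.

We store $U$ through values $\mathsf u(y)$ for $y\in\mathsf Y$. We recover it as $\min_y(\mathsf u(y)+\ell\operatorname{dist}(\xi,y))$, clipped to $[0,1]$. Applied to the grid values of an $\ell$-Lipschitz function, this extension overestimates by at most $2\ell\varrho$.

Suppose the increments of the martingales in $\mathcal D$ are available as bounded features. We claim that $\mathcal TU$ can then be computed within $\delta'$ by a bounded number of layers.

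Expression (3) is a Lipschitz local map. For (4), let $\langle Y\rangle$ be the predictable quadratic variation of $Y$. Both $Y$ and $\langle Y\rangle$ are obtained from local maps and ancestor sums. For $Y\in\mathcal D$ and $y\in\mathsf Y$, apply Lemma 10 with
$$O_s=\langle Y\rangle_s+U_s(y+Y_s),\qquad S^0=\langle Y\rangle.\tag{5}$$
At $\xi=y+Y_t$, the inner minimum in (4) equals $S_t^*-\langle Y\rangle_t$. We compute it within $\delta'/2$, extend it from this shifted grid, take the required minima, and store the result on $\mathsf Y$. The total error is at most $\delta'/2+4\ell\varrho\le\delta'$. All local maps used are globally Lipschitz, after truncating the squares of the bounded increments.

**Step 3: one round.** Let $U^0$ equal $1$ at the nodes that are not leaves, and the extension of $f|_{\mathsf Y}$ at the leaves. Compute $U^1,\dots,U^J$ with $|U^{k+1}-\mathcal TU^k|\le\delta'$. For $k<J$, induction gives
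$$U^k\ge V-\delta,\qquad U^k_n\le f+\delta.\tag{6}$$
By concavity, the mean $\bar U=J^{-1}\sum_{k<J}U^k$ satisfies
$$\mathcal T\bar U\ge J^{-1}\sum_{k<J}U^{k+1}-\delta'\ge\bar U-2\delta .$$

For each $y\in\mathsf Y$, apply Lemma 10 with $O=\bar U(y)$ and $S^0=0$. Since $0\in\mathcal D$, we have $S^*\ge\bar U(y)-2\delta$. So we obtain a $[0,1]$-valued submartingale $S(y)$ within $3\delta$ of $\bar U(y)$. Put
$$\Phi_t(\xi)=\operatorname{avg}_{y\in\mathsf Y}\mathsf F(\xi-y)S_t(y).$$
This is a trigonometric polynomial with values in $[0,1]$. For each $\xi$, it is a submartingale in $t$. It lies within $4\delta$ of $\mathsf F*\bar U$.

Concavity and translation invariance give $\mathcal T(\mathsf F*\bar U)\ge\mathsf F*\bar U-2\delta$. Therefore
$$\mathcal T\Phi\ge\Phi-10\delta,\qquad|\Phi-\bar U|\le2\eta,\qquad\Phi_n\le f+2\eta.\tag{7}$$

**Step 4: the dictionaries.** We run $2^L$ rounds, with increasing dictionaries $\mathcal D_i$, and obtain $\Phi^1,\Phi^2,\dots$. For an interval $I$ of rounds, let $\Phi^I$ be the mean of $\Phi^i$ over $i\in I$.

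Fix a finite set $\mathsf A$ of symmetric matrices with the following property. For every symmetric $H$ of norm at most $2+C_1$, some $A\in\mathsf A$ satisfies $2\eta\le A-H\le3\eta$.

For $y\in\mathsf Y$ and $A\in\mathsf A$, define an admissible martingale $Y^{I,y,A}$ as follows. Suppose that at the node $v$,
$$\operatorname{avg}_cg_c\cdot Ag_c\ge\eta\operatorname{avg}_c|g_c|^2\qquad\text{for all }g\in\mathsf G_v.\tag{8}$$
Then the increment of $Y^{I,y,A}$ at $v$ is the minimizer over $\mathsf G_v$ of
$$\operatorname{avg}_c\big[\nabla\Phi^I_c(y)\cdot g_c+\tfrac12g_c\cdot Ag_c\big].\tag{9}$$
If (8) fails, the increment is zero. The increment is a linear function of the children's features. Since elements of $\mathsf G_v$ have mean zero, its mean square is at most $\eta^{-2}$ times the variance of $\nabla\Phi^I_c(y)$ over the children.

Let $\mathcal D_i$ consist of $0$ and all $Y^{I,y,A}$ for intervals $I\subset\{1,\dots,i-1\}$. The network outputs the minimum of $U^k_0(0)$ over all rounds and all $k<J$. Its size is bounded as claimed. By (6), its output is at least $V_0(0)-\eta$. Steps 5 to 8 prove the upper bound.

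**Step 5: two consecutive averages nearly agree.** Let $S$ be a $[0,1]$-valued submartingale. For stopping times $\sigma\le\tau$, we have $\mathbb E(S_\tau-S_\sigma)^2\le\mathbb ES_\tau^2-\mathbb ES_\sigma^2$. Thus, for any increasing sequence of stopping times,
$$\sum_k\mathbb E(S_{\sigma_{k+1}}-S_{\sigma_k})^2\le1.\tag{10}$$

Let $Z^I$ be the martingale part of $\Phi^I$, started at zero. It is the mean of the martingale parts $Z^i$ over $i\in I$, and (10) gives $\mathbb E\|Z^I_n\|^2\le1$.

Expand the sequence $i\mapsto Z_n^i$ in the Haar basis on $\{1,\dots,2^L\}$. By Bessel's inequality, one of the $L$ scales carries energy at most $1/L$. Hence some dyadic interval has a left half $I$ and a right half $I'$ with
$$\mathbb E\|Z_n^{I'}-Z_n^I\|^2\le4/L.\tag{11}$$

From now on write $\Phi=\Phi^{I'}$. Let $\Phi=\Phi_0+Z^{I'}+\mathsf K$ be its Doob decomposition. By concavity, the first and third bounds in (7) hold for this $\Phi$, with a dictionary that contains every $Y^{I,y,A}$.

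**Step 6: epochs.** Let $X$ be an optimal control, so that $\mathbb E|X_n|^2\le1$. Set $\sigma_0=0$. Given $\sigma_k<n$, put
$$\xi_k=X_{\sigma_k},\qquad H_k=2\,\mathrm{Id}+\nabla^2\Phi_{\sigma_k}(\xi_k).$$
Choose $y_k\in\mathsf Y$ within $\varrho$ of $\xi_k$ on the torus, and $A_k\in\mathsf A$ with $2\eta\le A_k-H_k\le3\eta$. Let $Y^k=Y^{I,y_k,A_k}$.

Let $\tau_k$ be the first $t\ge\sigma_k$ at which either $t=n$, or the current node has a child $c$ for which one of
$$|X_c-X_{\sigma_k}|,\qquad|Y^k_c-Y^k_{\sigma_k}|,\qquad\|\Phi_c-\Phi_{\sigma_k}\|_\infty\tag{12}$$
exceeds $r$. Put $\sigma_{k+1}=\min(\tau_k+1,n)$. The three displacements in (12) are at most $r$ at all times from $\sigma_k$ to $\tau_k$ inclusive.

If $\tau_k<n$, then with conditional probability at least $1/B$, one of them exceeds $r$ at time $\sigma_{k+1}$. Consider their squares at time $\sigma_{k+1}$, summed over $k$. By orthogonality, the increment bound in Step 4, and (10), the expectations of these sums are at most $1$, $C_1^2/\eta^2$ and $C_1^2$, respectively. Hence the expected number of epochs is at most $\nu$.

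**Step 7: convexity within an epoch.** We claim that $A_k$ satisfies (8) at each node $v$ visited at a time $\sigma_k\le t<\tau_k$.

Take a nonzero $g\in\mathsf G_v$, scaled so that $\max_c|g_c|=s:=\eta/C_1$. Apply (7) with the move (3). Both $\Phi_v$ and every $\Phi_c$ lie within $r$ of $\Phi_{\sigma_k}$, and $g$ has mean zero. Taylor expansion of $\Phi_{\sigma_k}$ at $\xi_k$ therefore gives
$$-10\delta-2r\le\tfrac12\operatorname{avg}_cg_c\cdot H_kg_c+\tfrac16C_1s\operatorname{avg}_c|g_c|^2 .$$
We have $\delta\le r$ and $\operatorname{avg}_c|g_c|^2\ge s^2/B$. Using (2), we obtain
$$\operatorname{avg}_cg_c\cdot H_kg_c\ge-\Big(\frac{C_1s}3+\frac{24Br}{s^2}\Big)\operatorname{avg}_c|g_c|^2\ge-\eta\operatorname{avg}_c|g_c|^2 .$$
The claim follows because $A_k\ge H_k+2\eta$.

**Step 8: comparison with the optimal control.** Put $\Gamma_t=|X_t|^2+\Phi_t(X_t)$. By (7) and (3), the step from $\tau_k$ to $\sigma_{k+1}$ lowers $\Gamma$ by at most $10\delta$ in conditional mean.

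For the rest of the epoch, drop the index $k$ and condition on the node at time $\sigma$. Write
$$\alpha=X_\tau-X_\sigma,\qquad\beta=Y_\tau-Y_\sigma,\qquad F(\zeta)=|\zeta|^2+\Phi_\tau(\xi+\zeta).$$
By (7) and (4), $\mathbb E_\sigma F(\beta)\ge\Phi_\sigma(\xi)-10\delta$. Hence
$$\mathbb E_\sigma[\Gamma_\tau-\Gamma_\sigma]\ge\mathbb E_\sigma[F(\alpha)-F(\beta)]-10\delta.\tag{13}$$

Since $\|\Phi_\tau-\Phi_\sigma\|_\infty\le r$, Taylor's theorem gives, for $|\zeta|\le r$,
$$\big|F(\zeta)-F(0)-\nabla\Phi_\tau(\xi)\cdot\zeta-\tfrac12\zeta\cdot H\zeta\big|\le C_1r|\zeta|^2\le\tfrac\eta2|\zeta|^2.$$

Define
$$b=\nabla(Z^I_\tau-Z^I_\sigma)(y),\qquad e=\nabla(\Phi_\tau-\Phi_\sigma)(\xi)-b,\qquad\mathcal Q(\zeta)=\mathbb E_\sigma\big[b\cdot\zeta+\tfrac12\zeta\cdot A\zeta\big].$$
By martingale orthogonality, $\mathcal Q(\alpha)$ is the expected sum over $\sigma\le t<\tau$ of (9), evaluated at the increments of $X$. The same holds for $\mathcal Q(\beta)$ and $Y$. By Step 7, the increments of $Y$ minimize each term. Thus $\mathcal Q(\alpha)\ge\mathcal Q(\beta)$.

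Both $\alpha$ and $\beta$ have conditional mean zero and length at most $r$. Using $2\eta\le A-H\le3\eta$, we find
$$\mathbb E_\sigma[F(\alpha)-F(0)]\ge\mathcal Q(\alpha)+\mathbb E_\sigma\big[e\cdot\alpha-2\eta|\alpha|^2\big],$$
$$\mathbb E_\sigma[F(\beta)-F(0)]\le\mathcal Q(\beta)+\mathbb E_\sigma\big[e\cdot\beta-\tfrac\eta2|\beta|^2\big].$$
Subtracting and applying Young's inequality gives
$$\mathbb E_\sigma[F(\alpha)-F(\beta)]\ge-\tfrac52\eta\,\mathbb E_\sigma|\alpha|^2-\eta^{-1}\mathbb E_\sigma|e|^2.\tag{14}$$

It remains to sum $|e|^2$ over the epochs. Let $[\,\cdot\,]$ denote the increment from $\sigma$ to $\tau$. Then
$$|e|^2\le3C_1^2\Big(\big\|[\mathsf K]\big\|^2+\big\|[Z^{I'}-Z^I]\big\|^2+\varrho^2\big\|[Z^I]\big\|^2\Big).$$
Summed over the epochs, the last two terms in parentheses have expectations at most $4/L$ and $\varrho^2\le r$, by (11) and orthogonality.

For the first term, fix the argument of $\mathsf K$. This process is predictable and nondecreasing. For $\sigma\le t<\tau$, it satisfies
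$$\mathbb E_t[\mathsf K_\tau-\mathsf K_t]=\mathbb E_t[\Phi_\tau-\Phi_t]\le2r.$$
We also have the pathwise bound
$$(\mathsf K_\tau-\mathsf K_\sigma)^2\le2\sum_{\sigma\le t<\tau}(\mathsf K_{t+1}-\mathsf K_t)(\mathsf K_\tau-\mathsf K_t).$$
Conditioning each summand at time $t$ gives $\mathbb E_\sigma[\mathsf K]^2\le4r\,\mathbb E_\sigma[\mathsf K]$. The expected sum over the epochs is thus at most $4r\,\mathbb E\mathsf K_n\le4r$. By (2), the expected sum of $|e|^2$ is at most $\eta^2$.

Now sum (13), (14) and the single steps over all epochs. We obtain
$$\mathbb E\Gamma_n-\Gamma_0\ge-\tfrac52\eta-\eta-20\delta\nu\ge-5\eta .$$
Since $\mathbb E\Gamma_n\le V_0(0)+2\eta$, this gives $\Phi_0(0)\le V_0(0)+7\eta$. So some round $i\in I'$ has $\Phi^i_0(0)\le V_0(0)+7\eta$. By (7), that round has $U_0^k(0)\le V_0(0)+9\eta$ for some $k<J$. This proves the first assertion.

**Step 9: the control.** Take $\theta=\delta'/(10\sqrt q\,(1+\ell))$. The computed dictionary martingales are still admissible, because the linear map defining their increments takes values in $\mathsf G_v$.

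Start at the root with state $\xi=0$, in the round and with the counter $k$ that attain the computed output. While $k\ge1$, perform the move in (3) or (4) that has the least computed value for $U^{k-1}$, update the state, and lower $k$ by one.

For a move of the form (4), take $y\in\mathsf Y$ nearest to the computed $\xi-Y_t$. Follow the computed $Y$ until the computed $O$ in (5) exceeds the computed approximation to $S^*$ by at most $\delta'$. This time $\tau$ occurs no later than the first time at which $O=S^*$, and $S^*$ is a martingale up to that time. Also $O_\tau\le S^*_\tau+2\delta'$. Therefore $\mathbb E_tO_\tau\le S_t^*+2\delta'$, and in particular $\mathbb E_t|Y_\tau-Y_t|^2\le2$. Replacing $y+Y_t$ by $\xi$, and $Y$ by its computed version, changes the value of the move by at most $C\delta'$.

Consequently, for either kind of move, the expected sum of the squared displacement and of $U^{k-1}$ at the new state is at most
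$$(\mathcal TU^{k-1})_t(\xi)+C\delta'\le U^k_t(\xi)+C\delta'.$$
When $k=0$, use zero increments from then on. The remaining cost is $\mathbb E_tf(\xi)\le U^0_t(\xi)$. The total cost therefore exceeds the exact output by at most $CJ\delta'\le C\eta$. Each decision uses only the features named in the statement. ∎

## Appendix D

We first bound the cost of sampled evaluation and then prove Theorems 4 and 5.

**Lemma 12.** *Fix a multilevel neural operator of depth $T\ge1$, and let $\theta>0$. There is $C$, independent of $N$ and of the input, such that the following holds for $M=\lceil Cn^{4T+1}\rceil$. With probability at least $0.99$, the sampled evaluation gives every feature at every node within $\theta$. Computing one feature takes $O(n^{6T^2})$ nonadaptive queries and evaluations of lifting and local maps.*

*Proof.* Each exact or sampled layer is $Cn$-Lipschitz in the supremum norm and is bounded at zero. Hence all features are bounded by $Cn^T$. An error made in one layer is amplified by a factor of at most $Cn^T$. It therefore suffices that each sampled mean be within $\theta/(Cn^T)$ of the exact pooling of the preceding sampled features.

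Condition on the samples of the earlier layers. Apply Hoeffding's inequality and a union bound over the layers, the channels and the at most $2B^n$ nodes. This gives the stated value of $M$.

One feature requires features of the previous layer at no more than $(n+1)M+B+2$ nodes. These nodes do not depend on the input. The total count is $O(n^{T(4T+2)})$. ∎

**Proof of Theorem 4.** Below, $\chi$ is a Lipschitz cutoff equal to $1$ for $|\xi|\le R$ and to $0$ for $|\xi|\ge2R$.

*Reduction to $p=2$.* Let $\Theta_R(t)=t^p$ for $t\le R$ and $\Theta_R(t)=R^{p-2}t^2$ for $t\ge R$. Put
$$W'=\chi W+(1-\chi)\Theta_R(|\xi|).$$
Both $W$ and $W'$ satisfy the hypotheses of Lemma 8, with $p_1=\min(p,2)$, $p_2=\max(p,2)$ and constants independent of $R\ge1$. Let $R$ be the bound that the lemma gives for tolerance $\epsilon/2$. The two integrands agree for $|\xi|\le R$, so their infima differ by at most $\epsilon/2$.

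The integrand $W'$ satisfies Assumption 1 with $p=2$ and a larger $\kappa$. The map $W\mapsto W'$ is pointwise and can be absorbed into the lifting. We may therefore assume $p=2$.

*Reduction to a periodic perturbation.* Let $\eta>0$ be small, and take $R,\rho,u$ from Lemma 8. Put
$$\psi=\chi\cdot\big(\kappa(1+|\xi|^2)-W\big)\ge0,\qquad b(x,\xi)=\kappa-\sum_{k\in\mathbb Z^q}\psi(x,\xi-\Lambda k)\quad(x\in D),$$
and set $b=0$ outside $D$. Choose $\Lambda\ge8R$ so large that $\Lambda^2\ge4\sup\psi/\eta$ for all integrands satisfying Assumption 1.

Then $b$ is bounded, Lipschitz and periodic in $\xi$, with constants independent of $W$ and $N$. The translates with $k\ne0$ have disjoint supports, all contained in $\{|\xi|\ge\Lambda/2\}$. Hence, on $D$, the integrand $W^\circ=\kappa|\xi|^2+b$ satisfies
$$W^\circ=W\ \text{ for }|\xi|\le R,\qquad W^\circ\ge W-\eta|\xi|^2 .$$

*Reduction to the tree.* Let $\mathcal E^\flat$ be the energy on $\mathbb T$ obtained from $W^\circ$ by replacing $b(x,\cdot)$ with $b(x_v,\cdot)$ on each leaf $v$. The leaves that meet a pixel boundary have total volume at most $CNh_n$. Since $b$ is bounded, a small $c_0$ makes this replacement change every energy by at most $\eta$.

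Apply Lemma 9 to $u$ with a sufficiently small $\theta$. With probability at least $9/10$,
$$\inf_{\mathcal U}\mathcal E^\flat\le\mathcal G^\dagger(W)+3\eta.\tag{15}$$

Conversely, suppose $w\in H_0^1(D)$ satisfies $\mathcal E^\flat(w)\le\mathcal G^\dagger(W)+1$. For $\eta\le1/(2\kappa)$, coercivity gives $\int|\nabla w|^2\le C(\kappa)$. Therefore
$$\mathcal G^\dagger(W)\le\mathcal E_W(w)\le\mathcal E^\flat(w)+C(\kappa)\eta.\tag{16}$$

For an active leaf $v$, define
$$\tilde f_v(\xi)=\inf_{\varphi\in H_0^1(v)}\frac1{|v|}\int_v\big[\kappa|\nabla\varphi|^2+b(x_v,\xi+\nabla\varphi)\big]\,dx .$$
For an inactive leaf, put $\tilde f_v=b(x_v,\cdot)$. These functions inherit the bounds, Lipschitz constant and period of $b$. By scaling, they depend only on the type of $v$ and on $b(x_v,\cdot)$. Since $\nabla\varphi$ has mean zero on $v$,
$$\inf_{\mathcal U}\mathcal E^\flat=2^d\min_{X\text{ admissible}}\mathbb E\big[\kappa|X_n|^2+\tilde f(X_n)\big].$$

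A fixed affine rescaling of the energy and a fixed dilation of $\xi$ turn this into the problem of Appendix C. Proposition 11 approximates its value to any prescribed accuracy. Together with (15) and (16), and with $\eta$ small, this proves the theorem. ∎

**Proof of Theorem 5.** Apply Lemma 12 to the operator of Theorem 4 for tolerance $\epsilon/2$, and recall that $n\le C\log N$. This gives the bound on $Q$.

Now let $p=2$. Take the accuracy in Lemma 12 to be at most the number $\theta$ of Proposition 11, and let $\hat X$ be the resulting control, expressed in the original scale. On each active leaf $v$, choose $\varphi_v$ within $\eta$ of the infimum that defines $\tilde f_v(\hat X_n)$. Put
$$\hat u=u_{\hat X}+\sum_v\varphi_v.$$
If the tolerances are small enough, Proposition 11, (15) and (16) give $\mathcal E_W(\hat u)\le\mathcal G^\dagger(W)+\epsilon$ with probability at least $0.89$.

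The value $\hat u(x)$ is the sum of $n$ piecewise affine functions, one for each proper ancestor of the leaf $v$ containing $x$, and of $\varphi_v(x)$. These functions and their gradients are determined by the features at $O(n)$ nodes and by $W(x_v,\cdot)$. Thus $K=6T^2+1$ suffices. ∎

## Appendix E

We first build two families of laminates that have different energies but are hard to tell apart. We then prove Theorem 6 and Corollary 7.

For the lower bound it suffices to treat $d_u=1$, since we may add half the squared gradient of any further components. A *law* is a convex function $w$ on $\mathbb R$ with $w(0)=w'(0)=0$ and $\frac12\le w''\le1$. Its *response* is $g=(w^*)'$, where $*$ denotes convex conjugation. A response has slopes in $[1,2]$.

The *series mean* of several laws averages their conjugates. The *parallel mean* averages the laws themselves. Both means are laws.

We use integrands $W(x,\xi)=w_x(\xi_1)+\frac12\sum_{i\ge2}\xi_i^2$, where each $w_x$ is a law. Such an integrand *realizes $w$ within $\vartheta\ge1$* on a cube $\Omega$ if, for all $\gamma,\sigma\in\mathbb R$,
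$$\min_{\varphi\in H_0^1(\Omega)}\frac1{|\Omega|}\int_\Omega W(x,\gamma e_1+\nabla\varphi)\le\vartheta w(\gamma),\qquad\min_{\mathsf j}\frac1{|\Omega|}\int_\Omega W^*(x,\sigma e_1+\mathsf j)\le\vartheta w^*(\sigma).$$
Here $\mathsf j$ ranges over the divergence-free $L^2$ fields with zero normal trace.

**Lemma 13.** *Divide a cube into $M^d$ equal subcubes, each realizing a law within $\vartheta$. Suppose this law depends only on the position of the subcube along $e_s$, where $s\in\{1,2\}$, with a period $P$ that divides $M$. Then the cube realizes the series mean (if $s=1$) or the parallel mean (if $s=2$) within $\vartheta+CP/M$.*

*Proof.* Scale the cube to have side one. Let $w_i$ be the laws in one period, and let $w$ be their mean of the relevant kind.

Suppose $s=1$. For the dual bound, combine the optimal fields of the subcubes at the common flux $\sigma$.

For the primal bound, put $\gamma_i=(w_i^*)'(w'(\gamma))$. The $\gamma_i$ have mean $\gamma$, and the $w_i(\gamma_i)$ have mean $w(\gamma)$. Let $\phi(x_1)$ vanish at $0$ and have slope $\gamma_i-\gamma$ in the layers with law $w_i$. Then $\phi(1)=0$ and $|\phi|\le C|\gamma|P/M$.

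Multiply $\phi$ by a cutoff of width $P/M$ at the lateral faces. In each subcube outside this boundary layer, add the optimal corrector for $\gamma_i$. The boundary layer has volume at most $CP/M$, and the energy density in it is at most $C\gamma^2\le4Cw(\gamma)$. This proves the primal bound.

Suppose $s=2$. The primal bound uses the common gradient $\gamma$. For the dual bound, put $\sigma_i=w_i'((w^*)'(\sigma))$, and let $\phi(x_2)$ vanish at $0$ and have slopes $\sigma_i-\sigma$. With a cutoff $\chi(x_1)$ of width $P/M$, use the field
$$\mathsf j=(\partial_2(\chi\phi),-\partial_1(\chi\phi),0,\dots,0).$$
Add the optimal fields of the subcubes outside the boundary layer, and estimate as before. ∎

**A stage.** Let $m\ge4$ be a power of two, and put $M=m^3$. A *stage* takes a cube with a label $s\in\{1,2\}$ and fills it with smaller labeled cubes, as follows.

1. Subdivide $m^2$ times, each time into $M^d$ equal subcubes. Each subdivided cube draws an independent uniform sign $\omega$. Its child with integer coordinates $(i_1,\dots,i_d)$ receives the sign $\omega(-1)^{i_s}$.

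2. In a cube of the last generation, let $\Sigma$ be the sum of the $m^2$ signs along its ancestry. Let $\pi$ be $\frac12+\Sigma/m$, clipped to $[0,1]$. Independently for each such cube, draw a uniformly random arrangement of $\pi m$ labels $1$ and $(1-\pi)m$ labels $2$.

3. Subdivide that cube once more. Along $e_1$, repeat a pattern of period $2m$. Its odd layers contain a fixed *filler* material, and its even layers carry the $m$ labels just drawn.

**Lemma 14.** *Adaptive queries to the labels produced by a stage can be simulated exactly by a procedure that reads $s$ with probability at most $5m^{-1/2}$ times the expected number of queries.*

*Proof.* We generate the randomness as it is needed, for both values of $s$ at once. When a query first enters a subdivided cube, give the child that it enters a fresh uniform sign. For either value of $s$, this determines $\omega$ with the correct distribution.

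Suppose $t$ queries have been made. On the path of the next query, the signs under the two hypotheses can differ only at a child that was not the first visited among its siblings. At each such step, some earlier query leaves the path. Hence there are at most $t$ such steps, and the two values of $\pi$ differ by at most $2t/m$.

Suppose $i$ labels of the relevant arrangement have been seen, and $i_1$ of them equal $1$. A new label equals $1$ with probability $(\pi m-i_1)/(m-i)$. For $t\le\sqrt m$, the two probabilities differ by at most $2t/(m-t)\le4m^{-1/2}$.

Draw both answers from one uniform variable. Read $s$ if they disagree, or if more than $\sqrt m$ queries are made. After reading $s$, continue under the true hypothesis. The first cause has probability at most $4m^{-1/2}$ per query. The second is bounded by Markov's inequality. ∎

**Lemma 15.** *Suppose the labels $1,2$ produced by a stage stand for laws with responses $g_1,g_2$. Let the filler have response $\phi$, and put*
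$$g^\pi=\tfrac12\big(\pi g_1+(1-\pi)g_2\big)+\tfrac12\phi,\qquad g_1^+=g^{1/2},\qquad (g_2^+)^{-1}=\mathbb E\,(g^\pi)^{-1},$$
*where $\pi$ is computed from a sum $\Sigma$ of $m^2$ independent signs. For one of the two choices $\phi(\sigma)=\sigma$ and $\phi(\sigma)=\sigma+(\sigma-1)_+$, we have*
$$|g_1^+(1)-g_2^+(1)|\ge2^{-9}|g_1(1)-g_2(1)|.$$

*Proof.* Let $\delta=|g_1(1)-g_2(1)|$. Put $\gamma_0=g^{1/2}(1)$ and $\Delta=\gamma_0-g^\pi(1)$. Neither depends on the choice of filler.

The variable $\Delta$ is symmetric, and $|\Delta|=\frac12\delta|\pi-\frac12|$. The Paley–Zygmund inequality gives $\mathbb P(|\Sigma|\ge m/2)\ge3/16$. Hence $\mathbb E\Delta_+\ge3\delta/128$.

Let $\sigma'$ and $\sigma''$ solve $g^\pi(\sigma)=\gamma_0$ with the kinked and the linear filler, respectively. If $\Delta\le0$, they are equal. If $\Delta>0$, then $\sigma'-1\ge\Delta/2$. With the linear filler, $g^\pi(\sigma')=\gamma_0-\frac12(\sigma'-1)$, and the slopes of $g^\pi$ are at most $3/2$. Thus $\sigma''-\sigma'\ge\Delta/6$.

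The two resulting values of $(g_2^+)^{-1}(\gamma_0)$ therefore differ by at least $\delta/256$. One of them is at least $\delta/512$ away from $1$. Since $g_2^+$ has slopes at least $1$ and $g_1^+(1)=\gamma_0$, the claim follows. ∎

**Proof of Theorem 6.** *Lower bound.* Put $k=\lfloor(\log_2(1/\epsilon)-4)/18\rfloor$. Give $D$ a label $s$ and apply $k$ nested stages. Use an independent stage for each entry of each arrangement, and copy its outcome to all subcubes carrying that entry. The final labels $1$ and $2$ stand for the materials with responses $\sigma$ and $2\sigma$. Choose the fillers by Lemma 15, starting from the innermost stage. Only three materials occur.

In each subdivision in the first step of a stage, exactly half of the children have each sign, in stripes normal to $e_s$. Also $\mathbb E\pi=\frac12$. By Lemma 13, a stage with label $s$ therefore realizes the law with response $g_s^+$, for every outcome of its randomness. Consequently $D$ realizes a deterministic law $w_s$ within $\vartheta\le1+Ck/m$. The responses of $w_1$ and $w_2$ differ at $1$ by at least $\delta=2^{-9k}$.

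The second derivative of $w_1^*-w_2^*$ is bounded by $1$. Hence this function changes by at least $\delta^2/2$ on $[1,1+\delta]$, and it has modulus at least $\delta^2/4$ at some $\sigma\in[1,2]$. Let $\gamma\in[1,4]$ be the derivative at $\sigma$ of whichever conjugate is larger there. The Fenchel inequality gives
$$|w_1(\gamma)-w_2(\gamma)|\ge\delta^2/4\ge4\epsilon.$$

Let $W_\gamma(x,\xi)=W(x,\gamma e_1+\xi)$. The primal bound in the definition of realization gives $\mathcal G^\dagger(W_\gamma)\le\vartheta w_s(\gamma)$. The dual bound and the Fenchel inequality give $\mathcal G^\dagger(W_\gamma)\ge\gamma\sigma-\vartheta w_s^*(\sigma)$ for every $\sigma$. Taking $\sigma=w_s'(\gamma)$, we find
$$|\mathcal G^\dagger(W_\gamma)-w_s(\gamma)|\le16(\vartheta-1)\le\epsilon/2$$
for large $m$. An $\epsilon$-accurate answer therefore determines $s$.

Each query reads at most one final label. Apply the simulation of Lemma 14 to all innermost stages, then to the next ones, and so on. Its bound for each query holds conditionally on the whole past, so interleaving queries among stages does not affect it. An algorithm with $Q$ queries is thus simulated by one that reads $s$ with probability at most $(5m^{-1/2})^kQ$. To be correct with probability $2/3$ for both labels, it must read $s$ with probability at least $1/3$. Hence
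$$Q\ge\tfrac13(\sqrt m/5)^k.$$

Given a power of two $N$, take the largest power of two $m$ with $m^{3k(m^2+1)}\le N$. Then $W_\gamma\in\mathcal C_N$ for $\kappa\ge16$. For large $N$, we have $m^2\ge c_k\log N/\log\log N$. The lower limit in the theorem is therefore at least $k/4$.

*Upper bound.* Let $\eta=c\epsilon^2$ with $c$ small, and extend $W$ by $\frac12|\xi|^2$ outside $D$. Take $u,R$ from Lemma 8. By Lemma 9, with probability at least $9/10$ there is $\tilde u\in\mathcal U$ with $\|\nabla\tilde u-\nabla u\|_2\le\eta$. Put $F=\mathbb E_n\nabla u$, so that $|F|\le R$.

Apply Jensen's inequality on the leaves that do not meet a pixel boundary. For small $c_0$, this gives $\int W(x,F)\le\mathcal G^\dagger(W)+2\eta$.

Let $\mathcal H\subset L^2(\mathbb T)$ be the space of terminal values of admissible martingales, and let $X^*$ minimize $\int W(x,X)$ over $\mathcal H$. The field $\mathbb E_n\nabla\tilde u$ lies in $\mathcal H$ and is within $\eta$ of $F$. Every element of $\mathcal H$ has energy at least $\mathcal G^\dagger(W)$. By Assumption 1 and uniform convexity,
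$$\Big|\int W(x,F)\,dx-\mathcal G^\dagger(W)\Big|\le C\eta,\qquad\|X^*-F\|_2\le C\sqrt\eta .$$

The orthogonal projection of a field $G$ onto $\mathcal H$ is a sum over the nodes $v$. The term for $v$ projects the averages of $G$ over the children of $v$ onto $\mathsf G_v$. Replace each average by a mean of $M$ independent samples, and call the result $\hat PG$. The errors from different nodes are orthogonal, so the mean squared error is at most $n\|G\|_2^2/M$.

Starting from $X^0=0$, iterate with fresh samples:
$$X^{i+1}=X^i-\kappa^{-1}\hat P\,\nabla_\xi W(\cdot,X^i).$$
The exact iteration contracts by the factor $1-\kappa^{-2}$. Hence $a_i=(\mathbb E\|X^i-X^*\|_2^2)^{1/2}$ satisfies
$$a_{i+1}\le(1-\kappa^{-2})a_i+C\sqrt{n/M}\,(1+a_i).$$
With $M=\lceil Cn/\eta\rceil$ and $k=\lceil C\log(1/\eta)\rceil$, we obtain $a_k\le\sqrt\eta$.

Project $X^k$ pointwise onto the ball of radius $R$. This does not increase its distance from $F$. With probability at least $0.9$, the energy of the projected field is therefore within $C\sqrt\eta\le\epsilon/2$ of $\mathcal G^\dagger(W)$. Its energy density is bounded. So a number of samples independent of $N$ estimates this energy within $\epsilon/2$, with probability at least $0.9$.

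One value of $X^{i+1}$ requires at most $nBM+1$ values of $X^i$ and as many queries. The total number of queries is $O_\epsilon(n^{2k})$, and the failure probability is at most $0.3$. The upper limit in the theorem is therefore at most $2k\le C\log(1/\epsilon)$. ∎

**Proof of Corollary 7.** By Lemma 12, such an operator of depth $T$ gives $Q(\mathcal C_N,2\epsilon)=O((\log N)^{6T^2})$. Theorem 6 then implies $6T^2\ge c\log(1/(2\epsilon))$. ∎
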